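\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{interpretation}{Interpretation}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\disc}{\operatorname{disc}}
\allowdisplaybreaks

\title{\textbf{\Large Causal Inference on Bivariate Distribution Functions:\\
A Brenier Theorem without a Cost}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
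Causal effects on univariate distribution functions rest on the fact that an average of quantile functions is a quantile function. The known multivariate quantiles with this property come from optimal transport or its limits. We show that in the plane there is a much larger family. For every smooth positive function $\kappa$ on the unit square, a smooth positive reference density is carried to any compactly supported distribution by exactly one suitably monotone map $T$ with $\partial_2T_1=\kappa\,\partial_1T_2$. These maps form a convex cone and depend continuously on the target. Conversely, every continuous notion of quantile on the square that is closed under averaging, reduces smoothly to univariate quantiles and never reverses two ranks is of this form. It is an optimal transport for some cost, or a limit of such, if and only if $\partial_1\partial_2\log\kappa=0$. Each $\kappa$ yields a causal effect map that meets the four desiderata of Lin, Kong and Wang and can be estimated in a doubly robust way.
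\end{abstract}

\section{Introduction}

In many studies the outcome of a unit is a whole distribution. For distributions on an interval, \citet{LKW} defined the causal effect map as a difference of quantile functions. It is at once a contrast between two mean distributions and an average of individual effects. They left open the case of distributions on higher dimensional spaces, which arises as soon as two quantities are recorded together.

\begin{example}[Activity and Heart Rate]
A wearable device records activity intensity and heart rate every minute, and a subject is summarized by their joint distribution. A training programme may change how heart rate responds to activity. Such a change concerns the dependence between the two quantities, and need not be visible in either margin.
\end{example}

The univariate theory works because the nondecreasing functions form a \emph{convex} class that contains \emph{exactly one} map from the reference to each distribution. A bivariate effect map needs a class with the same two properties. The theorem of \citet{Brenier} and \citet{McCann} supplies one, the gradients of convex functions. It underlies vector quantiles \citep{EGH,CGHH,Hallin} and linearized optimal transport \citep{Wang,Werenski}; see \citet{FG} for a recent survey. The triangular Knothe--Rosenblatt maps and the Gauss transport of \citet{BK} are alternatives, but both are limits of optimal maps; for the former see \citet{CGS}. \citet{DG} compare several of these matchings from a causal point of view. A different line of work defines effects as geodesics between Fr\'echet means \citep{Kurisu}, and does not require them to be averages of individual effects.

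One might therefore expect the two properties to force optimal transport. We show that in the plane they do not, and we determine what they do force under natural regularity conditions. The symmetry $\partial_2T_1=\partial_1T_2$ of a gradient can be replaced by
\begin{equation}\label{eq:kappa}
\partial_2T_1=\kappa(u)\,\partial_1T_2
\end{equation}
for an \emph{arbitrary} smooth positive function $\kappa$. Theorem \ref{thm:main} gives existence, uniqueness and continuity for all compactly supported targets, with no smallness condition on $\kappa$. Theorem \ref{thm:class} derives \eqref{eq:kappa} from conditions that mention neither a cost nor a differential equation. Theorem \ref{thm:ot} shows that optimal transport, over all costs and their limits, accounts only for those $\kappa$ that factorize. The case of constant $\kappa$ is the weighted Brenier map studied by \citet{CGS}.

For other $\kappa$ there is no cost to minimize and cyclical monotonicity is unavailable. Nor is the map defined through a scalar potential, as it is for generated Jacobian equations \citep{Trudinger}. We work instead with the joint distribution function of the first reference coordinate and the second outcome coordinate. For the quadratic cost this change of unknown was used by \citet{SZ}. It leads to a degenerate elliptic equation with no zeroth order term, a type for which comparison is known to be delicate \citep{BB}. In addition, its coefficients here are as rough as the target. We compare two solutions by doubling a variable, in the manner of \citet{Kruzhkov} and \citet{CIL}. The main new device is the penalty. It is the generating function of a map that preserves the reference and turns every direction strictly the same way, when directions are measured with the weight $\kappa$.

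Section \ref{sec:bg} gives background. Section \ref{sec:main} defines the effect maps and states the three main theorems. Section \ref{sec:asy} treats the estimator, and Section \ref{sec:disc} discusses limitations. The proofs are in the Supplementary Material.

\section{Background}\label{sec:bg}

\subsection{The potential outcomes framework}

Let $\PP_R$ be the set of probability distributions on $[-R,R]^2$ with the weak topology, and let $\PP=\bigcup_R\PP_R$. We observe $n$ independent copies of $(A,X,Y)$. Here $A\in\{0,1\}$ is a treatment, $X$ is a vector of covariates, and $Y=Y(A)$. The potential outcomes $Y(0),Y(1)$ are random elements of $\PP_R$ for a fixed $R$.

\begin{assumption}[Ignorability]\label{as:ign}
For $a=0,1$, $A$ and $Y(a)$ are independent given $X$.
\end{assumption}

\begin{assumption}[Positivity]\label{as:pos}
For some $\epsilon>0$, $\pi(X)=P(A=1\mid X)$ lies in $[\epsilon,1-\epsilon]$.
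\end{assumption}

\subsection{Quantile systems}

Let $\Omega=(0,1)^2$. A function is called smooth if it is $C^\infty$ on the closed square. We fix a reference distribution $\lambda$ whose density, also written $\lambda$, is smooth and positive on the closed square. Maps that agree almost everywhere are identified. The law of a map $T:\Omega\to\R^2$ is the law of $T(U)$ for $U\sim\lambda$. We write $\HH=L^2(\lambda;\R^2)$, with norm $\|\cdot\|$.

\begin{definition}
A quantile system assigns to each $\mu\in\PP$ a map $Q_\mu:\Omega\to\R^2$ with law $\mu$. It is \emph{cost-optimal} if there is a function $c(u,y)$, integrable in $u$ for each $y$, such that for every finitely supported $\mu$ the map $Q_\mu$ is the unique minimizer of $\int c(u,T(u))\,d\lambda$ among maps with law $\mu$.
\end{definition}

A point $u\in\Omega$ plays the role of a rank. Brenier maps form the cost-optimal system with $c(u,y)=|u-y|^2$.

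\section{Causal Inference on Bivariate Distribution Functions}\label{sec:main}

\subsection{Definition of causal effects}

Given a quantile system, the individual effect map is $\Delta_i=Q_{Y_i(1)}-Q_{Y_i(0)}$. The desiderata of \citet{LKW} for an average effect are as follows.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item It is zero if the two mean potential outcomes agree.
\item It is the ordinary average causal effect if the outcomes are point masses.
\item It is a contrast between the two mean potential outcomes.
\item It is the average of the individual effects.
\end{enumerate}
Thus we want $\E\Delta_i=Q_{\mu_1}-Q_{\mu_0}$, where the mean $\mu_a$ depends only on the law of $Y(a)$ and equals $Y(a)$ when the latter is not random. Taking $Y(0)$ nonrandom shows that the range of $Q$ must be convex. We consider the following convex classes.

\begin{definition}
Let $\kappa$ be smooth and positive on the closed square, and put $M=\operatorname{diag}(1,\kappa)$. The class $\K_\kappa$ consists of the bounded maps $T:\Omega\to\R^2$ whose distributional Jacobian $DT=(\partial_jT_i)$ has the form
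\[
DT=SM,
\]
where $S$ is a Radon measure with values in the symmetric positive semidefinite matrices.
\end{definition}

Equivalently, $T$ satisfies \eqref{eq:kappa}, and for each $\nu\in\R^2$ the function $\langle\nu,T\rangle$ is nondecreasing along the vector field $M^{-1}\nu$, both in the sense of distributions. For $\kappa=1$ these are the bounded gradients of convex functions.

\begin{theorem}\label{thm:main}
For every $\mu\in\PP$ there is exactly one map $Q^\kappa_\mu\in\K_\kappa$ with law $\mu$. For each $R$, the assignment $\mu\mapsto Q^\kappa_\mu$ is a homeomorphism from $\PP_R$ onto a compact convex subset of $\HH$.
\end{theorem}

\begin{definition}
The mean potential outcome $\mu_a$ is the law of the map $\E Q^\kappa_{Y(a)}$. The average causal effect map is $\Delta^\kappa=Q^\kappa_{\mu_1}-Q^\kappa_{\mu_0}$.
\end{definition}

\begin{interpretation}[Differences in marginal quantiles]
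Every bounded map $(f_1(u_1),f_2(u_2))$ with $f_1,f_2$ nondecreasing lies in $\K_\kappa$. Hence, if $\lambda$ is uniform and each outcome has independent coordinates, $\Delta^\kappa$ is the pair of univariate effect maps of \citet{LKW}, whatever $\kappa$ is.
\end{interpretation}

\begin{interpretation}[Composite ranks]
Let $\xi(u_1,u_2)$ be any smooth index with positive partial derivatives, and put $\kappa=\partial_2\xi/\partial_1\xi$. For a distribution on the diagonal, $Q^\kappa_\mu=f(\xi)\,(1,1)$ with $f$ nondecreasing. Choosing $\kappa$ therefore amounts to choosing how two separate ranks are merged into one when the coordinates move together.
\end{interpretation}

\subsection{Properties of causal effect maps}

A compact convex subset of $\HH$ contains the mean of each of its random elements. So Theorem \ref{thm:main} gives $Q^\kappa_{\mu_a}=\E Q^\kappa_{Y(a)}$, and hence
\begin{equation}\label{eq:avg}
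\Delta^\kappa=\E\Delta_i .
\end{equation}
The quantile map of a point mass is constant. Thus $\Delta^\kappa$ satisfies (a)--(d) for every $\kappa$.

For the converse, consider the following conditions on a quantile system.
\begin{enumerate}[label=(C\arabic*)]
\item \emph{Averaging.} The set $\{Q_\mu:\mu\in\PP\}$ is convex.
\item \emph{Continuity.} For each $R$, $Q$ is continuous from $\PP_R$ to $\HH$.
\item \emph{Univariate reduction.} For each $e=(e_1,e_2)\ne0$ there is a smooth index $\xi_e$ such that, whenever $\mu$ is supported on a line $y+\R e$, we have $Q_\mu=y+f(\xi_e)e$ with $f$ nondecreasing. On the closed square, $\partial_j\xi_e$ has the sign of $e_j$ (positive, negative or zero) for $j=1,2$.
\item \emph{No reversal.} There are no distributions $\mu,\tilde\mu$, points $y\ne y'$ and sets $B,B'$ of positive measure such that $(Q_\mu,Q_{\tilde\mu})=(y,y')$ on $B$ and $(Q_\mu,Q_{\tilde\mu})=(y',y)$ on $B'$.
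\end{enumerate}
The sign condition in (C3) says that $u_j$ is a rank for the $j$th coordinate. Condition (C4) says that two groups of ranks never simply trade values, as is the case for univariate quantiles.

\begin{theorem}\label{thm:class}
A quantile system satisfies \textup{(C1)--(C4)} if and only if it equals $Q^\kappa$ for some smooth positive $\kappa$. In that case $\kappa=\partial_2\xi_{(1,1)}/\partial_1\xi_{(1,1)}$. In particular, every smooth $\xi$ with positive partial derivatives is an index in the direction $(1,1)$ for exactly one such system.
\end{theorem}

\begin{theorem}\label{thm:ot}
The following statements are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item $\partial_1\partial_2\log\kappa\equiv0$.
\item $Q^\kappa$ is cost-optimal.
\item There are cost-optimal systems $Q^{(k)}$ with $\|Q^{(k)}_\mu-Q^\kappa_\mu\|\to0$ for every finitely supported $\mu$.
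\end{enumerate}
\end{theorem}

For a given reference, the systems satisfying (C1)--(C4) are thus indexed by a function of two variables. Those coming from optimal transport are indexed by two functions of one variable. For example, $\kappa(u)=\exp(u_1u_2)$ does not come from any cost. Condition (i) is the classical criterion for $\xi$ to be a monotone transform of an additive index, and the obstruction in the proof is the closure condition of web geometry and utility theory \citep{Blaschke,Debreu}.

\begin{remark}
The function $\kappa$ changes the mean potential outcomes, and not only their parametrization. For three finitely supported distributions and generic weights, the weighted sum is injective on the product of the supports. The means therefore determine the joint law of the three quantile maps. Two-point distributions in the directions $(1,0)$, $(0,1)$ and $(1,1)$ then give the joint law of the ranks of $U_1$, $U_2$ and $\xi_{(1,1)}(U)$. For fixed $\lambda$ this determines $\kappa$.
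\end{remark}

\subsection{Identification and estimation}

Put $Z=Q^\kappa_Y$ and $m_a(X)=\E(Z\mid A=a,X)$. By \eqref{eq:avg} and Assumptions \ref{as:ign} and \ref{as:pos}, $\Delta^\kappa=\E\{m_1(X)-m_0(X)\}$. This is also the mean of
\[
\varphi(Z;\pi,m)=m_1(X)-m_0(X)+\frac{A\{Z-m_1(X)\}}{\pi(X)}-\frac{(1-A)\{Z-m_0(X)\}}{1-\pi(X)} .
\]
Let $\widehat Y_i\in\PP_R$ estimate $Y_i$ from the measurements on unit $i$, and put $\widehat Z_i=Q^\kappa_{\widehat Y_i}$. Split the units into a fixed number of folds of comparable size. For each fold, fit $\widehat\pi$ and $\widehat m$ on the other folds. The estimator $\widehat\Delta^\kappa$ is the average of $\varphi(\widehat Z_i;\widehat\pi,\widehat m)$ over all units.

\section{Asymptotic Properties}\label{sec:asy}

Given Theorem \ref{thm:main}, the analysis of this estimator is standard \citep{DML,LKW,LC}. Let $\varrho_\pi$ and $\varrho_m$ be the largest errors of $\widehat\pi$ and $\widehat m_a$ in $L^2(P_X)$ over folds and arms. Let $\alpha_n=n^{-1}\sum_i\|\widehat Z_i-Z_i\|$, and let $\mathbb P_n$ denote the sample average.

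\begin{theorem}\label{thm:dr}
Suppose that Assumptions \ref{as:ign} and \ref{as:pos} hold, that $\epsilon\le\widehat\pi\le1-\epsilon$, and that $\|\widehat m_a(x)\|$ is uniformly bounded. Then
\[
\widehat\Delta^\kappa-\Delta^\kappa=(\mathbb P_n-\E)\varphi(Z;\pi,m)
+O_P\{\alpha_n+\varrho_\pi\varrho_m+n^{-1/2}(\varrho_\pi+\varrho_m)\}.
\]
If $\varrho_\pi+\varrho_m=o_P(1)$ and $\alpha_n+\varrho_\pi\varrho_m=o_P(n^{-1/2})$, then $\sqrt n(\widehat\Delta^\kappa-\Delta^\kappa)$ converges weakly in $\HH$ to a centered Gaussian element with the covariance of $\varphi$.
\end{theorem}

Suppose that $\widehat Y_i$ is the empirical distribution of $k_n$ independent draws from $Y_i$. Since $Q^\kappa$ is uniformly continuous on $\PP_R$, the condition on $\alpha_n$ holds for all laws of $Y$ once $k_n$ grows fast enough. The next result gives an explicit rate for a range of $\kappa$. Here $W_1$ is the Wasserstein distance of order one.

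\begin{proposition}\label{prop:rate}
Suppose that
\[
\sup\frac{|\partial_1\kappa|}{\lambda}\le3\inf\frac{\kappa}{\lambda},
\qquad
\sup\frac{|\partial_2(1/\kappa)|}{\lambda}\le3\inf\frac{1}{\kappa\lambda}.
\]
Then $\|Q^\kappa_\mu-Q^\kappa_{\tilde\mu}\|\le C\,W_1(\mu,\tilde\mu)^{1/4}$ on $\PP_R$, where $C$ depends only on $\lambda$, $\kappa$ and $R$.
\end{proposition}

This covers $\kappa=\exp(u_1u_2)$ with the uniform reference. Since $\E W_1(\widehat Y_i,Y_i)=O(k_n^{-1/2}\log k_n)$ \citep[Theorem 1]{Fournier}, it is then enough that $k_n\ge n^{\gamma}$ for some $\gamma>4$. For Brenier maps, quantitative stability is known in every dimension \citep{DM,OpenAI}.

\section{Discussion}\label{sec:disc}

For bivariate outcomes, the desiderata of \citet{LKW} leave the analyst free to choose any smooth composite rank. Under (C1)--(C4), this choice and the reference determine the effect map. Optimal transport corresponds to additive composite ranks.

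The results have several limits. The classification assumes a smooth reference on the square and smooth indices, and we do not know whether (C4) follows from the other conditions. For $\kappa$ outside the range of Proposition \ref{prop:rate} we prove continuity without a rate. The mean $\mu_a$ is in general not the Wasserstein barycentre. Finally, the construction is planar. The index $\xi_e$ exists because a field of lines always has integral curves, whereas a field of hyperplanes in higher dimensions must satisfy the Frobenius condition.

\clearpage
\begin{center}{\Large Supplementary Material}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

We extend $\lambda$ and $\kappa$ to smooth positive functions on $\R^2$ that equal one outside a compact set. When convenient, a rank is written $u=(s,v)$ and an outcome value is written $(x,t)$. The subscripts $s,r,v,t$ denote partial derivatives. Put
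\[
G(s,v)=\int_0^v\lambda(s,z)\,dz,\qquad \Gamma(s,v)=\int_0^v\kappa(s,z)\,dz,\qquad J=[-R-1,R+1].
\]
Let $\K_{\kappa,R}$ be the set of $T\in\K_\kappa$ with values in $[-R,R]^2$. For such $T$ and $(s,t)\in[0,1]\times J$, define
\[
h(s,t)=\operatorname{Leb}\{v\in(0,1):T_2(s,v)\le t\},\qquad
H(s,t)=\lambda\{u\in\Omega:u_1\le s,\ T_2(u)\le t\}.
\]
The function $T_2(s,\cdot)$ is nondecreasing for almost every $s$, so $H_s=G(s,h)$. The function $H$ is Lipschitz in $s$, uniformly in $t$, and right-continuous in $t$. Objects attached to a second map $\tilde T$ carry a tilde. The constant $C$ may change from line to line. Lemmas \ref{lem:reg}--\ref{lem:pen} are stated and proved in Section \ref{sec:lem}.

\section{Proof of Theorem \ref{thm:main}}

For $T\in\K_{\kappa,R}$, the nonnegative measures $S_{11}=\partial_1T_1$ and $\kappa S_{22}=\partial_2T_2$ have mass at most $2R$, and $|S_{12}|\le(S_{11}+S_{22})/2$. So $\K_{\kappa,R}$ is bounded in $BV(\Omega)$. It is convex and closed in $L^1$, and hence compact in $\HH$. The map sending $T$ to its law is continuous from $\K_{\kappa,R}$ to $\PP_R$. It is injective by Claim \ref{cl:uniq} and has dense range by Claim \ref{cl:exist}. It is therefore a homeomorphism onto $\PP_R$. As $R$ is arbitrary, the theorem follows.

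\begin{claim}\label{cl:uniq}
If $T,\tilde T\in\K_{\kappa,R}$ have the same law, then $T=\tilde T$.
\end{claim}

\begin{proof}
It suffices to prove $H\le\tilde H$. Exchanging the maps then gives $H=\tilde H$, so $h=\tilde h$ and $T_2=\tilde T_2$. Exchanging the two coordinates of both ranks and outcomes replaces $\kappa$ by $1/\kappa$, and gives $T_1=\tilde T_1$.

Suppose that $m_0=\sup(H-\tilde H)>0$. The difference $H-\tilde H$ vanishes on the boundary of $[0,1]\times J$. At $s=1$ this is because the laws agree.

\emph{Step 1: localization.} Take the region $D$ and the functions $v,w,c,b,E$ of $(s,r)\in D$ from Lemma \ref{lem:pen}. On $(D\cap[0,1]^2)\times J$ put
\[
\Phi(s,r,t)=H(s,t)-\tilde H(r,t)-c(s,r),\qquad \bar\Phi=\sup\Phi .
\]
Below, $h=h(s,t)$ and $\tilde h=\tilde h(r,t)$. By Lemma \ref{lem:pen}(ii),
\[
p:=\Phi_s=G(s,h)-G(s,v),\qquad q:=\Phi_r=G(r,w)-G(r,\tilde h).
\]
By Lemma \ref{lem:pen}(i), $\Phi=(H-\tilde H)(s,t)+O(\varepsilon)$. Fix $\varepsilon$ so small that $|v-w|\le1/4$, that $\bar\Phi>m_0/2$, and that $\Phi<m_0/4$ whenever $t$ is an endpoint of $J$ or $s$ is within $C_0\varepsilon$ of $\{0,1\}$. For all other $s$, the $r$-section of $D$ is an interval inside $(0,1)$. Along it $v$ decreases from $2$ to $-1$. Since $0\le\tilde h\le1$, we have $q\ge\frac14\inf\lambda$ where $v\ge3/2$, and $q\le-\frac14\inf\lambda$ where $v\le-1/2$. So $\Phi$ increases by a fixed positive amount as one moves inward from either end of the section.

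Consequently, for all small $\eta>0$, the function
\[
\theta=(\Phi-\bar\Phi+\eta)_+^2
\]
vanishes when $t$ is an endpoint of $J$ and when $(s,r)$ is near the boundary of $D\cap[0,1]^2$. Put $\theta'=2(\Phi-\bar\Phi+\eta)_+$, so that $\theta\le\eta\theta'$. Right-continuity in $t$ gives $\int\theta>0$. Here and below, integrals are with respect to $ds\,dr\,dt$. Lemma \ref{lem:mono}, integrated over $(s,r)$, gives
\begin{equation}\label{eq:I}
I:=\int\theta\,\{\kappa(s,h)h_s-\kappa(r,\tilde h)\tilde h_r\}\ge0 .
\end{equation}
We show that $I<0$ for small $\eta$. From now on constants may depend on $\varepsilon$, but not on $\eta$.

\emph{Step 2: a coercive form.} By the mean value theorem,
\[
\Gamma(s,h)-\Gamma(s,v)=ap,\qquad \Gamma(r,w)-\Gamma(r,\tilde h)=\tilde aq,
\]
where $a,\tilde a\ge\inf(\kappa/\lambda)$, $a=(\kappa/\lambda)(s,v)+O(|p|)$ and $\tilde a=(\kappa/\lambda)(r,w)+O(|q|)$. Let $\chi(p)=\delta\tanh(p/\delta)$. There are $\delta,\gamma>0$ such that
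\begin{equation}\label{eq:coer}
ap^2+2b\chi(p)q+\tilde aq^2\ge\gamma(p^2+q^2),\qquad E\le-\gamma .
\end{equation}
Indeed, for $(p,q)$ in a small disc about the origin, the first inequality follows from Lemma \ref{lem:pen}(iii) and $|\chi(p)|\le|p|$, whatever $\delta$ is. Outside that disc it follows from $|\chi|\le\delta$ once $\delta$ is small. The second inequality follows from Lemma \ref{lem:pen}(iii) and compactness of $D$. Fix $\delta$ and $\gamma$.

\emph{Step 3: integration by parts.} By Lemma \ref{lem:reg}, $h(\cdot,t)$ and $\tilde h(\cdot,t)$ are absolutely continuous for almost every $t$. Also $p_r=-c_{sr}$ and $\chi'(p)=1+O(|p|)$. Hence
\begin{align*}
\partial_s(ap)&=\kappa(s,h)h_s-\kappa(s,v)v_s+O(|p|),\\
\partial_r(\tilde aq)&=\kappa(r,w)w_r-\kappa(r,\tilde h)\tilde h_r+O(|q|),\\
\partial_r\{2b\chi(p)\}&=-2bc_{sr}+O(|p|).
\end{align*}
Adding these and using the definition of $E$, we get
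\[
\kappa(s,h)h_s-\kappa(r,\tilde h)\tilde h_r
=\partial_s(ap)+\partial_r\{\tilde aq+2b\chi(p)\}+E+O(|p|+|q|).
\]
The last term is at most $\gamma/2+C(p^2+q^2)$. Multiply by $\theta$ and integrate by parts. By \eqref{eq:coer} and $\theta\le\eta\theta'$,
\[
I\le(C\eta-\gamma)\int\theta'(p^2+q^2)-\frac\gamma2\int\theta .
\]
This is negative for small $\eta$, contradicting \eqref{eq:I}.
\end{proof}

\begin{claim}\label{cl:exist}
The laws of maps in $\K_{\kappa,R}$ are dense in $\PP_R$.
\end{claim}

\begin{proof}
Let $m\ge2$ and $-R<t_1<\dots<t_m<R$. Let $q_j:[0,1/m]\to[-R,R]$ be smooth increasing diffeomorphisms, and put $\mu=\sum_j\int_0^{1/m}\delta_{(q_j(z),t_j)}\,dz$. Such distributions approximate any uniform distribution on $m$ points, so they are dense in $\PP_R$. We construct a map with law $\mu$.

We look for $C^1$ curves $0\equiv h_0<h_1<\dots<h_m\equiv1$ on $[0,1]$. Put
\[
H_j(s)=\int_0^sG(r,h_j(r))\,dr,\qquad x_j=q_j(H_j-H_{j-1}),\qquad d_j=t_{j+1}-t_j .
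\]
We require
\begin{equation}\label{eq:ode}
d_j\,\kappa(s,h_j)h_j'=x_j-x_{j+1},\qquad H_j(1)=j/m\qquad(1\le j<m).
\end{equation}
Given a solution, let $T(s,v)=(x_j(s),t_j)$ for $h_{j-1}(s)<v<h_j(s)$. The substitution $z=H_j-H_{j-1}$ shows that $T$ has law $\mu$. Between the curves, $DT=\operatorname{diag}(x_j',0)M$ with $x_j'\ge0$. Across the $j$th curve, $T$ jumps by $d_je$, where $e=(-\kappa h_j',1)$. The upward normal is proportional to $(-h_j',1)=Me/\kappa$. So the jump part of $DT$ is a positive multiple of $ee^\top M$, and $T\in\K_{\kappa,R}$.

To solve \eqref{eq:ode}, interpolate linearly between the given $(\lambda,\kappa,q_j)$ and the data with $\lambda=\kappa=1$ and all $q_j$ affine. For the latter, $h_j\equiv j/m$ is a solution. We show that the set of interpolation parameters admitting a strictly ordered solution is open and closed.

\emph{Openness.} Regard \eqref{eq:ode} as a Dirichlet problem for $(H_j)\in C^2([0,1];\R^{m-1})$. Strict ordering is an open condition. The linearized operator has components
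\[
a_jz_j''+b_jz_j'+c_{j+1}(z_{j+1}-z_j)+c_j(z_{j-1}-z_j),\qquad z_0=z_m=0,
\]
with continuous coefficients and $a_j,c_j>0$. Suppose that an element of its kernel, with zero boundary values, has a positive maximum $\bar z$, attained by $z_j$. Then $a_jz_j''+b_jz_j'-(c_j+c_{j+1})(z_j-\bar z)\ge0$. The strong maximum principle gives $z_j\equiv\bar z$, a contradiction. So the kernel is trivial. By the Fredholm alternative the operator is invertible, and the implicit function theorem applies.

\emph{Closedness.} Equation \eqref{eq:ode} and its derivative bound $h_j'$ and $h_j''$ uniformly. A sequence of solutions therefore has a subsequence converging to a solution with $h_{j-1}\le h_j$ for all $j$. We must show that these inequalities are strict. Fix $j$ and put
\[
z=h_j-h_{j-1}\ge0,\qquad g=\kappa(s,h_j)h_j'-\kappa(s,h_{j-1})h_{j-1}' .
\]
Then $z'=g/\kappa(s,h_j)+O(z)$. By \eqref{eq:ode}, $g=(x_j-x_{j+1})/d_j+(x_j-x_{j-1})/d_{j-1}$, where the undefined term is omitted for $j=1$ or $j=m$. All $x_i'$ are nonnegative and $x_j'\le Cz$, so $g'\le Cz$.

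Suppose that $z(s_0)=0$. Then $g(s_0)=0$. At an interior point this is because $z'(s_0)=0$, and at an endpoint it is because all $x_i$ are equal there. Hence $z'\le Cz+C\int_{s_0}^sz$ for $s>s_0$, and $-z'\le Cz+C\int_s^{s_0}z$ for $s<s_0$. Gronwall's inequality gives $z\equiv0$. This contradicts $H_j(1)-H_{j-1}(1)=1/m$.
\end{proof}

\section{Proof of Theorem \ref{thm:class}}

\begin{proof}[Proof that $Q^\kappa$ satisfies the conditions]
Conditions (C1) and (C2) follow from Theorem \ref{thm:main}.

For $e_2=0$ let $\xi_e=e_1u_1$. For $e_2\ne0$ let $\xi_e(u)=e_2\phi(0)$, where $\phi$ is the solution of $\kappa(s,\phi)\phi'=-e_1/e_2$ whose graph passes through $u$. Then $\xi_e$ is smooth and $\nabla\xi_e$ is a positive multiple of $Me$. So $y+f(\xi_e)e\in\K_\kappa$ for bounded nondecreasing $f$. Since $\xi_e$ has an atomless law, these maps realize every $\mu\in\PP$ on the line. Uniqueness gives (C3).

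Suppose that (C4) fails. Let $u\ne u'$ be density points of $B$ and $B'$ in $\Omega$. By the intermediate value theorem, there is $\nu\ne0$ such that the flow of $M^{-1}\nu$ takes $u$ to $u'$. Both coordinates are monotone along the way, so the path stays in $\Omega$. The same flow map takes a subset of $B$ of positive measure into $B'$. The functions $\langle\nu,Q^\kappa_\mu\rangle$ and $\langle\nu,Q^\kappa_{\tilde\mu}\rangle$ are nondecreasing along the flow, so $\langle\nu,y-y'\rangle=0$. Therefore $\xi_{y-y'}$ is constant along the path. Thus $\xi_{y-y'}(u)=\xi_{y-y'}(u')$ for almost all $(u,u')\in B\times B'$, which is impossible.
\end{proof}

\begin{proof}[Proof of the converse]
Let $Q$ satisfy (C1)--(C4), and let $\K$ be its range. Each law is attained by exactly one member of $\K$. By (C3), $\K$ contains every map $y+f(\xi_e)e$ with $f$ bounded and nondecreasing. Since $0\in\K$, (C1) gives $\tau T\in\K$ for $T\in\K$ and $0\le\tau\le1$. For $\tau>1$, let $T'\in\K$ have the law of $\tau T$. Then $T'/\tau\in\K$ has the law of $T$, so $T'=\tau T$. Thus $\K$ is a convex cone. By (C2) it is closed under uniformly bounded limits in $\HH$, and hence under integrals of uniformly bounded families against finite positive measures.

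We record a separation property. Suppose that $T\in\K$ takes values $y\ne y'$, each on a set of positive measure, and put $e=y-y'$. Then there is a level $z$ such that, almost everywhere,
\begin{equation}\label{eq:sep}
\xi_e>z\ \text{ on }\{T=y\},\qquad \xi_e<z\ \text{ on }\{T=y'\}.
\end{equation}
Otherwise, for some $z$, the maps $T$ and $y'+1\{\xi_e>z\}e$ would violate (C4).

For $e_1e_2\ne0$ put $\kappa_e=e_1\partial_2\xi_e/(e_2\partial_1\xi_e)$, a smooth positive function. By Claim \ref{cl:same} below, all $\kappa_e$ equal $\kappa:=\kappa_{(1,1)}$. So $\nabla\xi_e$ is a positive multiple of $Me$ for every $e\ne0$.

Let $T\in\K$ take finitely many values $y_i$. For each pair, \eqref{eq:sep} divides $\Omega$ into two sides. Let $P_i$ be the intersection of the sides assigned to $y_i$. The sets $P_i$ are disjoint and $P_i$ contains $\{T=y_i\}$, so $P_i=\{T=y_i\}$ up to null sets. They have finite perimeter. The interface between $P_i$ and $P_j$ lies in a level curve of $\xi_e$, where $e=y_i-y_j$. On it, $DT$ is a positive multiple of $e(\nabla\xi_e)^\top$, and hence of $ee^\top M$. So $T\in\K_\kappa$.

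By Theorem \ref{thm:main}, $Q=Q^\kappa$ on finitely supported distributions. By continuity they agree on $\PP$. The formula for $\kappa$ and the last sentence of the theorem follow, because a smooth $\xi$ with $\partial_2\xi=\kappa\,\partial_1\xi>0$ is an index for $Q^\kappa$ in the direction $(1,1)$.
\end{proof}

\begin{claim}\label{cl:sector}
Let $e_1e_2\ne0$, and let $B\subset\Omega$ be a closed disc. There is a smooth $T^e\in\K$ with $\partial_1T^e_1\ge0$ that has the following property. For every smooth $g$ supported in $B$ and small in $C^1$, there is a map $W$ with
\[
T^e+W\in\K,\qquad \partial_1W_2=g,\qquad \partial_2W_1=\kappa_eg,\qquad \operatorname{Lip}(W)\le C\|g\|_{C^1}.
\]
\end{claim}

\begin{proof}
Reflecting a rank coordinate together with the corresponding outcome coordinate preserves the hypotheses and the conclusion. We may therefore assume $e=(a,-b)$ with $a,b>0$. Then $\xi=\xi_e$ increases in $u_1$ and decreases in $u_2$. For $c\in\Omega$ define
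\[
T^c(u)=\big(a\,1\{u_1>c_1,\ \xi(u)>\xi(c)\},\ b\,1\{u_2>c_2,\ \xi(u)<\xi(c)\}\big).
\]
This map takes the values $0$, $(a,0)$ and $(0,b)$. Its zero set is $\{u_1<c_1,u_2<c_2\}$ up to a null set. Differentiation gives $\partial_2T^c_1=\kappa_e\,\partial_1T^c_2$.

We first show that $T^c\in\K$. Let $T\in\K$ have the same law. By \eqref{eq:sep}, there are $c'\in\Omega$ and $z$ such that the three level sets of $T$ lie, respectively, in
\[
\{u_1<c_1',\,u_2<c_2'\},\qquad\{u_1>c_1',\,\xi>z\},\qquad\{u_2>c_2',\,\xi<z\}.
\]
These sets are disjoint, and they cover almost all of a neighbourhood of $c'$ only if $z=\xi(c')$. So $T=T^{c'}$. The zero sets of $T^c$ and $T^{c'}$ have equal mass. If $c\ne c'$, one of the two points must then lie strictly to the right of and below the other. Its map gives strictly less mass to $(a,0)$. Hence $c=c'$.

Let $\omega\ge0$ be smooth, compactly supported in $\Omega$ and equal to one on $B$. Put $T^e=\int\omega(c)T^c\,dc$. It is smooth, as one sees by using $(c_j,\xi(c))$ as variables of integration in the $j$th component. Its first component is nondecreasing in $u_1$. Given $g$, put
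\[
f=-\frac{g}{b\,\partial_1\xi},\qquad
\rho=\partial_1\xi\,\partial_2f-\partial_2\xi\,\partial_1f,\qquad
W=\int\rho(c)T^c\,dc .
\]
For small $g$ we have $|\rho|\le\omega$, so $T^e+W\in\K$. In the variables $(\xi,c_2)$ we have $\rho\,dc=(\partial f/\partial c_2)\,d\xi\,dc_2$. Integrating first in $c_2$ gives
\[
W_2(u)=b\int_{u_1}^1(f\,\partial_1\xi)(s,u_2)\,ds=-\int_{u_1}^1g(s,u_2)\,ds .
\]
So $\partial_1W_2=g$, and $\partial_2W_1=\kappa_eg$ by linearity. Finally, the set of $c$ with $T^c(u)\ne T^c(u')$ has area $O(|u-u'|)$. This gives the Lipschitz bound.
\end{proof}

\begin{claim}\label{cl:same}
The function $\kappa_e$ does not depend on $e$.
\end{claim}

\begin{proof}
Otherwise $\kappa_e\ne\kappa_{e'}$ throughout some closed disc $B\subset\Omega$. Put $T^*=\mathrm{id}+T^e+T^{e'}\in\K$. Take a smooth vector field $F$ supported in $B$, with $\operatorname{div}(\lambda F)=0$ and $F=(1,0)$ at the center of $B$. Let $\sigma$ be its flow at a small positive time. Then $V=T^*\circ\sigma-T^*$ is supported in $B$ and small in $C^2$. It is nonzero because $\partial_1T^*_1\ge1$.

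Solve $g+g'=\partial_1V_2$ and $\kappa_eg+\kappa_{e'}g'=\partial_2V_1$ for functions $g,g'$ supported in $B$. Let $W,W'$ be the corresponding maps from Claim \ref{cl:sector}. The map $V-W-W'$ has zero off-diagonal derivatives and Lipschitz constant less than one. So $\mathrm{id}+V-W-W'$ has the form $(f_1(u_1),f_2(u_2))$ with $f_1,f_2$ increasing, and lies in $\K$. Adding $T^e+W$ and $T^{e'}+W'$ shows that $T^*\circ\sigma\in\K$. Since $\sigma$ preserves $\lambda$, we have found two members of $\K$ with the same law, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:ot}}

Assume (i). Then $\kappa=f_2'(u_2)/f_1'(u_1)$ for smooth $f_j$ with $f_j'>0$. In the coordinates $z=(f_1(u_1),f_2(u_2))$, the Jacobian of $T\in\K_\kappa$ is a positive multiple of $S$. So $T$ is the gradient of a convex function of $z$. By Brenier's theorem it is the unique optimal map for the cost $|z(u)-y|^2$. This proves (ii), which implies (iii).

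Now assume (iii), and suppose that $\partial_1\partial_2\log\kappa\ne0$ at some point of $\Omega$. Let $\xi=\xi_{(1,1)}$, normalized to vanish at that point. Reparametrize each axis near the point so that $\xi(x,0)=x$ and $\xi(0,y)=y$. This multiplies the mixed derivative of $\log(\partial_2\xi/\partial_1\xi)$ by a positive factor. We have
\[
\xi(x,y)=x+y+xy(\gamma+\alpha x+\beta y)+O(|x|^4+|y|^4),
\]
and the mixed derivative at the origin is $2(\beta-\alpha)\ne0$. For small $t>0$,
\[
\xi(0,t)=\xi(t,0),\qquad \xi(2t,0)=\xi(0,2t),\qquad
\xi(t,2t)-\xi(2t,t)=2(\beta-\alpha)t^3+O(t^4)\ne0 .
\]
The triples $\{(0,t),(t,2t),(2t,0)\}$ and $\{(t,0),(2t,t),(0,2t)\}$ have the same first coordinates and the same second coordinates. Move the first coordinates $0$ and $2t$ slightly, in both triples at once, so that the two ties become strict in the direction of the third comparison. Then move the triple with the larger values of $\xi$ slightly down and to the left. We obtain points $p_1,p_2,p_3$ and $q_1,q_2,q_3$, and permutations $\tau_1,\tau_2$, such that
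\begin{equation}\label{eq:hex}
\xi(p_i)>\xi(q_i),\qquad (p_i)_1<(q_{\tau_1(i)})_1,\qquad (p_i)_2<(q_{\tau_2(i)})_2\qquad(i=1,2,3).
\end{equation}
These are open conditions, so they hold on a set of sextuples of positive measure.

Let $c_k$ be a cost for $Q^{(k)}$, and put
\[
\phi^1_k=c_k(\cdot,(0,0))-c_k(\cdot,(1,0)),\qquad
\phi^2_k=c_k(\cdot,(1,0))-c_k(\cdot,(1,1)),\qquad
\phi^3_k=\phi^1_k+\phi^2_k .
\]
Consider distributions on two of the three points $(0,0),(1,0),(1,1)$. An optimal map takes the higher point on a set of given mass that maximizes the integral of the corresponding $\phi^j_k$. Uniqueness for every mass implies that $\phi^j_k$ has an atomless law and that this set is a superlevel set. By (iii), the superlevel sets of each given mass converge in measure to those of $u_1$, $u_2$ and $\xi$, for $j=1,2,3$ respectively. So the probability integral transforms of $\phi^j_k$ converge in $L^1$ to those of $u_1$, $u_2$ and $\xi$. Along a subsequence they converge almost everywhere.

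Choose six points of convergence that satisfy \eqref{eq:hex}. For large $k$ in the subsequence, the sum $\sum_i\{\phi^j_k(p_i)-\phi^j_k(q_i)\}$ is negative for $j=1,2$ and positive for $j=3$. This contradicts $\phi^3_k=\phi^1_k+\phi^2_k$. \qed

\section{Proofs of Theorem \ref{thm:dr} and Proposition \ref{prop:rate}}

\begin{proof}[Proof of Theorem \ref{thm:dr}]
Replacing $\widehat Z_i$ by $Z_i$ in the first argument of $\varphi$ changes the estimator by at most $\alpha_n/\epsilon$. Fix a fold and condition on the others. The difference $\varphi(Z;\widehat\pi,\widehat m)-\varphi(Z;\pi,m)$ has mean
\[
\E\left[(\widehat\pi-\pi)\left\{\frac{\widehat m_1-m_1}{\widehat\pi}+\frac{\widehat m_0-m_0}{1-\widehat\pi}\right\}\right],
\]
whose norm is at most $C\varrho_\pi\varrho_m$. Its second moment is at most $C(\varrho_\pi^2+\varrho_m^2)$. Chebyshev's inequality in $\HH$ gives the expansion. Since $\varphi$ is bounded, the central limit theorem in $\HH$ gives the limit.
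\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Let $T=Q^\kappa_\mu$, $\tilde T=Q^\kappa_{\tilde\mu}$, $\Psi=H-\tilde H$ and $d=W_1(\mu,\tilde\mu)$. Then $|\Psi|\le1$ and $\int|\Psi(1,t)|\,dt\le d$. On the other three sides of $[0,1]\times J$, $\Psi$ vanishes. Let $\mu^s$ be the image under $T$ of the restriction of $\lambda$ to $\{u_1<s\}$, and let $\zeta$ be as in Lemma \ref{lem:reg}. By Lemma \ref{lem:reg}(ii) and $\tilde\mu^s\le\tilde\mu$, for almost every $s$,
\[
\int\{\zeta(s,t)-x\}\,d(\mu^s-\tilde\mu^s)\ge\int\{\zeta(s,t)-x\}_+\,d(\mu-\tilde\mu).
\]
Add the same inequality with the two maps exchanged, integrate in $s$, and integrate by parts in $t$. With $\Lambda(x,t)=\int_0^1\{\zeta(s,t)-x\}_+\,ds$, Lemma \ref{lem:reg}(i) gives
\begin{equation}\label{eq:energy}
\iint\Psi\,\{\kappa(s,h)h_s-\kappa(s,\tilde h)\tilde h_s\}\,ds\,dt\ge\int(\Lambda-\tilde\Lambda)\,d(\mu-\tilde\mu).
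\end{equation}
Since $\zeta$ is nondecreasing in $s$, the derivative $-\Lambda_t$ is the integral of $\kappa(s,h)h_s=\partial_s\{\Gamma(s,h)\}-(\partial_1\Gamma)(s,h)$ over an interval of $s$. So $\Lambda$ and $\tilde\Lambda$ are $C$-Lipschitz, and the right side of \eqref{eq:energy} is at least $-Cd$.

Let $a=\inf(\kappa/\lambda)$, the infimum being over the square. Integrating by parts in $s$ and using the first hypothesis, we obtain
\[
a\|\Psi_s\|_2^2\le3a\|\Psi_s\|_2\|\Psi\|_2+Cd ,
\]
with norms in $L^2(ds\,dt)$. The Dirichlet Poincar\'e constant $c_0$ of $(0,1)$ is less than $1/3$. Applying that inequality to $\Psi-s\Psi(1,t)$ gives $\|\Psi\|_2\le c_0\|\Psi_s\|_2+d^{1/2}$. Hence $\|\Psi_s\|_2\le Cd^{1/2}$, and
\[
\int|T_2-\tilde T_2|\,du=\iint|h-\tilde h|\,ds\,dt\le Cd^{1/2}.
\]
Exchanging coordinates and using the second hypothesis gives the same bound for $T_1-\tilde T_1$. The maps are bounded, so the result follows.
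\end{proof}

\section{Technical Lemmas}\label{sec:lem}

\begin{lemma}\label{lem:reg}
Let $T\in\K_{\kappa,R}$. There is a bounded function $\zeta$ on $(0,1)\times J$, nondecreasing in $s$ up to a null set, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The weak derivatives $h_s$ and $\zeta_t$ belong to $L^2((0,1)\times J)$, and $\kappa(s,h)h_s+\zeta_t=0$.
\item For almost every $s$, the function $\zeta(s,\cdot)$ is absolutely continuous, $T_1\le\zeta(s,T_2)$ almost everywhere on $\{u_1<s\}$, and $T_1\ge\zeta(s,T_2)$ almost everywhere on $\{u_1>s\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k_\delta$ be a standard nonnegative mollifier of radius $\delta/2$. On $[\delta,1-\delta]^2$ put $T^\delta=T*k_\delta+\sqrt\delta\,\mathrm{id}$. Then
\[
DT^\delta=\begin{pmatrix}a+\sqrt\delta&\bar b\\ b&e+\sqrt\delta\end{pmatrix},
\]
where $a=S_{11}*k_\delta$, $b=S_{12}*k_\delta$, $\bar b=(\kappa S_{12})*k_\delta$ and $e=(\kappa S_{22})*k_\delta$. Since $T$ is bounded, $a\le C/\delta$ and $\int a\,du\le C$. The Cauchy--Schwarz inequality for the positive semidefinite measure $S$ gives
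\[
b^2+\bar b^2\le Cae,\qquad(\bar b-\kappa b)^2\le C\delta^2ae,
\]
and
\[
b\bar b\le a\,\big[(S_{22}*k_\delta)\{(\kappa^2S_{22})*k_\delta\}\big]^{1/2}\le(1+C\delta^2)ae .
\]
The last step holds because $\kappa$ has variance $O(\delta^2)$ under any probability measure on a disc of radius $\delta$. Hence $\det DT^\delta\ge\sqrt\delta\,e+\delta-C\delta e>0$ for small $\delta$.

For $s\in[\delta,1-\delta]$ and $t\in J$, let $h^\delta(s,t)$ be the point $v\in[\delta,1-\delta]$ at which $T_2^\delta(s,v)$ is closest to $t$. Put $\zeta^\delta=T_1^\delta(s,h^\delta)$. Both functions are Lipschitz. Where $\delta<h^\delta<1-\delta$, we have $ds\,dt=(e+\sqrt\delta)\,du$ and
\[
h^\delta_s=\frac{-b}{e+\sqrt\delta},\qquad
\zeta^\delta_t=\frac{\bar b}{e+\sqrt\delta},\qquad
\zeta^\delta_s=\frac{\det DT^\delta}{e+\sqrt\delta}>0 .
\]
Almost everywhere else, $h^\delta_s=\zeta^\delta_t=0$ and $\zeta^\delta_s=a+\sqrt\delta>0$. So $\zeta^\delta$ is increasing in $s$, and
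\[
\iint\{(h^\delta_s)^2+(\zeta^\delta_t)^2\}\,ds\,dt\le C,\qquad
\iint\{\kappa(s,h^\delta)h^\delta_s+\zeta^\delta_t\}^2\,ds\,dt\le C\delta^2 .
\]

As $\delta\to0$, $T^\delta\to T$ boundedly and almost everywhere. Also $h^\delta\to h$ in $L^1_{\rm loc}$, because $\int|h^\delta-h|\,dt\le C\delta+\int|T_2^\delta-T_2|\,dv$. The functions $\zeta^\delta$ are bounded in $L^\infty$ and in $BV$, so a subsequence converges almost everywhere to some $\zeta$. Taking weak limits in $L^2$ proves (i).

If $u_1<s$, then $T_1^\delta(u)=\zeta^\delta(u_1,T_2^\delta(u))\le\zeta^\delta(s,T_2^\delta(u))$. The reverse inequality holds if $u_1>s$. By Fatou's lemma, for almost every $s$ there is a further subsequence along which $\zeta^\delta(s,\cdot)$ is bounded in $W^{1,2}(J)$. Along it, $\zeta^\delta(s,\cdot)$ converges uniformly to the absolutely continuous version of $\zeta(s,\cdot)$. This proves (ii).
\end{proof}

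\begin{lemma}\label{lem:mono}
Let $T,\tilde T\in\K_{\kappa,R}$ have the same law $\mu$. For almost every $(s,r)$ the following holds with $F(t)=H(s,t)-\tilde H(r,t)$. If $\vartheta$ is $C^1$ and nondecreasing, and $\vartheta(F)$ vanishes at both ends of $J$, then
\[
\int_J\vartheta(F(t))\,\big\{\kappa(s,h(s,t))\,h_s(s,t)-\kappa(r,\tilde h(r,t))\,\tilde h_r(r,t)\big\}\,dt\ge0 .
\]
\end{lemma}

\begin{proof}
The image under $T$ of the restriction of $\lambda$ to $\{u_1<s\}$ has the form $f\mu$ with $0\le f\le1$. By Lemma \ref{lem:reg}(ii), $\mu$-almost everywhere, $f=1$ where $x<\zeta(s,t)$ and $f=0$ where $x>\zeta(s,t)$. Define $\tilde f$ in the same way from $\tilde T$ and $r$. Put $g(t)=\zeta(s,t)-\tilde\zeta(r,t)$.

If $g(t)>0$, then at the point $(x,t)$ either $f=1$ or $\tilde f=0$. If $g(t)<0$, the roles are exchanged. So $g\,(f-\tilde f)\ge0$, $\mu$-almost everywhere. The measure $dF$ is the projection of $(f-\tilde f)\mu$ on the $t$-axis, and hence $g\,dF\ge0$. By the chain rule for functions of bounded variation, $d\{\vartheta(F)\}$ has a nonnegative density with respect to $dF$. Since $g$ is absolutely continuous,
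\[
-\int\vartheta(F)\,g'\,dt=\int g\,d\{\vartheta(F)\}\ge0 .
\]
Now apply Lemma \ref{lem:reg}(i).
\end{proof}

\begin{lemma}\label{lem:pen}
There is a constant $C_0$ such that, for every sufficiently small $\varepsilon>0$, there is a smooth map $(s,v)\mapsto(r,w)$ on $[0,1]\times[-1,2]$ with $\partial r/\partial v<0$ and the following properties. Let $D$ be the set of resulting pairs $(s,r)$, and regard $v$ and $w$ as functions on $D$. Then there are smooth functions $c$ and $b>0$ on $D$ such that
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|s-r|+|v-w|+|c|\le C_0\varepsilon$;
\item $c_s=G(s,v)$ and $c_r=-G(r,w)$;
\item $b^2<(\kappa/\lambda)(s,v)\cdot(\kappa/\lambda)(r,w)$ and $E:=\kappa(s,v)v_s-\kappa(r,w)w_r+2bc_{sr}<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho(s,v)=\phi(0)$, where $\phi$ is the solution of $\kappa(z,\phi(z))\phi'(z)=-z$ with $\phi(s)=v$. Then $\rho$ is smooth on $\R^2$, with $\rho_v>0$ and $\rho_s=s\rho_v/\kappa$. Put
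\[
f=-\rho_v/\lambda<0,\qquad V^0=\lambda^{-1}(-\rho_v,\rho_s)=f\,(1,-s/\kappa),\qquad V=e^{K\rho}V^0,
\]
where $K$ is a constant to be chosen. Since $\operatorname{div}(\lambda V)=0$, the flow $\sigma_\varepsilon$ of $V$ preserves $\lambda$. We take $(r,w)=\sigma_\varepsilon(s,v)$.

For a $2\times2$ matrix write $\disc N=(\tr N)^2-4\det N$. Uniformly on the rectangle,
\[
L:=(M\circ\sigma_\varepsilon)\,D\sigma_\varepsilon\,M^{-1}=I+\varepsilon e^{K\rho}(N+KP)+O(\varepsilon^2),
\]
where
\[
N=\{M\,DV^0+(V^0\cdot\nabla)M\}M^{-1},\qquad P=MV^0(\nabla\rho)^\top M^{-1}.
\]
We have $\tr P=\det P=0$, and so $\disc(N+KP)=\disc N+4K\tr(NP)$. Moreover $MV^0=f(1,-s)$ and $(\nabla\rho)^\top M^{-1}=(\rho_v/\kappa)(s,1)$. Hence
\[
\tr(NP)=(\nabla\rho)^\top M^{-1}(V^0\cdot\nabla)(MV^0)=-f^2\rho_v/\kappa<0 .
\]
Fix $K$ so large that $\disc(N+KP)<0$ and $\partial_v(e^{K\rho}f)<0$ on the rectangle. The discriminant is unchanged by adding $I$. So for small $\varepsilon$ we have $\partial r/\partial v<0$ and
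\begin{equation}\label{eq:ell}
0<\tr L<2\sqrt{\det L}.
\end{equation}

Because $\sigma_\varepsilon$ preserves $\lambda$, the form $G(s,v)\,ds-G(r,w)\,dr$ is closed on the rectangle. In the coordinates $(s,v)$ its coefficients are $O(\varepsilon)$. It therefore has a primitive $c=O(\varepsilon)$. This proves (i) and (ii).

Write $D\sigma_\varepsilon=(\sigma_{ij})$. Let $\kappa,\lambda$ denote values at $(s,v)$, and $\tilde\kappa,\tilde\lambda$ values at $(r,w)$. On $D$ we have $v_s=-\sigma_{11}/\sigma_{12}$, $v_r=1/\sigma_{12}$, $w_r=\sigma_{22}/\sigma_{12}$ and $c_{sr}=\lambda/\sigma_{12}$. Therefore
\[
E=\frac{2b\lambda-\kappa\sigma_{11}-\tilde\kappa\sigma_{22}}{\sigma_{12}}
=\frac{2b\lambda-\kappa\tr L}{\sigma_{12}} .
\]
Since $\det L=\tilde\kappa\lambda/(\kappa\tilde\lambda)$, inequality \eqref{eq:ell} reads
\[
0<\frac{\kappa\tr L}{2\lambda}<\left(\frac{\kappa\tilde\kappa}{\lambda\tilde\lambda}\right)^{1/2}.
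\]
Let $b$ be the midpoint of these two positive functions. As $\sigma_{12}<0$, both parts of (iii) follow.
\end{proof}

\end{document}
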